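# Marginal Likelihood Tuning of Fading-Memory Gaussian Kernels Can Erase the Leading Impulse Response Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The identification scheme of Pillonetto, Quang and Chiuso adds a linear kernel to a mixture of Gaussian kernels whose weights decay exponentially over $n$ lags. Although the two parts are identifiable, marginal likelihood tuning can make their estimates inconsistent. We consider systems with i.i.d. input, Gaussian noise, a finite impulse response of known length at least $n$, and additive nonlinearities of memory $d\ge2$. Suppose first that the input is bounded, the kernel width is known and the system lies in the hypothesis space. If $n\ge2d$, the first $d-1$ weights grow as explicit powers of the sample size. The corresponding estimated nonlinearities diverge in the sup-norm, and the first $d-1$ impulse response estimates tend to zero, whatever the true values. The threshold is sharp up to one lag, since the impulse response estimate is consistent for $d\le n\le2d-2$. A fixed upper bound on the weights also restores consistency. The negative results persist when the width is tuned too, for bounded or Gaussian inputs and entire nonlinearities with regularly decaying Taylor coefficients. This covers a finite-memory version of the example originally used to illustrate the separation.**

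***Index Terms*—Consistency, empirical Bayes, fading memory, Gaussian processes, kernel-based methods, nonlinear system identification.**

## I. Introduction

Kernel-based identification replaces the choice of a model order with the tuning of a few hyperparameters, usually by marginal likelihood [2]. Pillonetto, Quang and Chiuso [1] carried this idea to nonlinear systems. Their kernel is a sum of Gaussian kernels acting on successive lags, with exponentially decreasing weights. A linear kernel can be added to describe systems that are close to linear.

The Gaussian and linear kernels generate spaces that meet only at zero. On this basis it is argued in [1, Section VI-B] that, under a suitable deterministic schedule for the kernel scale, the linear part is recovered consistently. The algorithm of [1], however, selects the scale and the decay rate from data. It also truncates the mixture at $n$ lags, a number regarded there as needing only to be large enough. It is thus natural to ask whether consistency extends to the algorithm itself.

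Existing theory does not settle this question. Dette and Zhigljavsky [3] connect the absence of polynomials from a Reproducing Kernel Hilbert Space (RKHS) with consistent trend estimation, for a fixed kernel. Mu, Chen and Ljung [4] obtain limits of marginal likelihood estimates for linear finite impulse response models. For a single Gaussian kernel and noiseless data, Xu and Stein [5] show that the estimated scale diverges for a linear response, which lies outside the RKHS, and Pramanick and Karvonen [6] show that the estimated width diverges for bandlimited responses. Qaqish, Banerjee and Li [7] give sharp asymptotics with noise, when the data are drawn from the prior and the hyperparameters lie in a compact set. Confounding between a parametric term and a Gaussian process is also familiar in model calibration [8], but there the two are not identifiable to begin with.

This paper shows that the extension fails once $n$ reaches twice the memory of the nonlinearity. For the additive finite-memory systems of Section II, this happens even when the true system belongs to the hypothesis space and the width is known. The cause is the coupling of the weights: the likelihood can suppress the unused lags only by inflating the first ones. We determine the exact exponent of this inflation, with the hyperparameters ranging over their whole noncompact domain, and derive its effect on the estimates. The proofs use Taylor expansions of order $\log N/\log\log N$ and Gaussian affinities, two tools also employed in [7].

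Section II states the problem. Section III describes the tuned weights, and Section IV gives the resulting inconsistency and consistency theorems. Examples are in Section V and conclusions in Section VI. All proofs are in the Appendix.

### Notation

The sample size is $N$, and we write
$$L=\log N,\qquad m=L/\log L,\qquad z_+=\max(z,0).$$
The RKHS of $\exp(-(u-u')^2/\sigma^2)$ on $\mathbb R$ is $\mathcal H_\sigma$, with norm $\|\cdot\|_\sigma$. The Euclidean norm is $\|\cdot\|$. The symbol $\|\cdot\|_\infty$ denotes the sup-norm, taken over all of $\mathbb R$ for functions, and $\preceq$ is the positive semidefinite order. Limits refer to $N\to\infty$, with the system and $n$ fixed.

## II. Problem Statement

### A. The System and the Estimator

Let $2\le d\le n\le n_h$ be integers and let $x^t=(u_{t-1},\dots,u_{t-n_h})$. We observe $x^t$ and $y_t$ for $t=1,\dots,N$, where
$$y_t=F(x^t)+e_t,\qquad F(x)=\sum_{k=1}^{n_h}h_kx_k+\sum_{\ell=1}^{d}q_\ell(x_\ell).\tag{1}$$
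The inputs are i.i.d. and independent of the noise, which is white Gaussian with unit variance. The estimator knows neither this variance nor $d$. We assume throughout that $h_{n_h}\ne0$, which holds almost surely under a nondegenerate Gaussian prior on $h$.

The kernel is that of [1, (19) and (33)], restricted to past inputs:
$$R(x,x')=\sum_{\ell=1}^{n-p+1}\beta_\ell\exp\Big(-\frac1{\sigma^2}\sum_{i=\ell}^{\ell+p-1}(x_i-x_i')^2\Big)+\sum_{k=1}^{n_h}\nu_kx_kx_k',\tag{2}$$
with $\beta_\ell=\lambda_1e^{-\ell\lambda_2}$ and $\nu_k=\rho_1e^{-k\rho_2}$. The hyperparameter vector $\theta$ consists of the noise level $\eta>0$, the parameters $\sigma,\lambda_1,\rho_1>0$ and $\lambda_2,\rho_2\ge0$, and $p\in\{1,\dots,n\}$.

Let $G_\ell$ be the Gram matrix of the $\ell$-th Gaussian kernel, $U$ the matrix with rows $x^t$, and $\Lambda=\operatorname{diag}(\nu_k)$. Up to a constant, twice the negative log marginal likelihood is
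$$J(\theta)=\log\det\Sigma+y^T\Sigma^{-1}y,\qquad \Sigma=\eta^2I+\sum_\ell\beta_\ell G_\ell+U\Lambda U^T.\tag{3}$$
Since the infimum need not be attained, $\hat\theta$ denotes any point with $J(\hat\theta)\le\inf J+1$. The estimate $\hat f$ is the posterior mean at $\hat\theta$. When $\hat p=1$, its components are
$$\hat h=\hat\Lambda U^T\zeta,\qquad \hat q_\ell(u)=\hat\beta_\ell\sum_{t=1}^N\zeta_te^{-(u-u_{t-\ell})^2/\hat\sigma^2},\qquad \zeta=\hat\Sigma^{-1}y.\tag{4}$$

### B. Two Scenarios

We call the input *bounded* if it has a bounded, compactly supported density that is bounded away from zero near the origin.

*Scenario 1 (known width):* The input is bounded, $q_1,\dots,q_d\in\mathcal H_\sigma$ and $q_d\ne0$. The width is fixed at this $\sigma$ and all other hyperparameters are tuned.

*Scenario 2 (tuned width):* All hyperparameters are tuned. The input is bounded, in which case we set $\gamma=0$, or standard Gaussian, in which case $\gamma=1$. The functions $q_\ell(u)=\sum_jc_{\ell j}u^j$ are entire and, for some $\alpha>0$,
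$$c_{\ell j}^2\le j^{-(\alpha+\gamma)j+o(j)}\qquad (j\to\infty).\tag{5}$$
For $\ell=d$, equality holds in (5) along some sequence $j_1<j_2<\cdots$ with $j_{i+1}/j_i\to1$.

## III. Behavior of the Tuned Weights

### A. The Cost of Unused Lags

We begin with an informal explanation. For a fixed width and a bounded input, the $j$-th eigenvalue of $\beta_\ell G_\ell$ is roughly $N\beta_\ell L^{-j}$. Lag $\ell$ therefore contributes about $(\log N\beta_\ell)_+^2/(2\log L)$ to $\log\det\Sigma$, whether or not the system uses that lag.

Fitting $q_d$ keeps $\beta_d$ of order $N^{o(1)}$. If $\lambda_2=z\log N$, the total contribution is then proportional to
$$\Psi(z)=\sum_{\ell=1}^n\big(1+(d-\ell)z\big)_+^2 .\tag{6}$$
Increasing $z$ makes the $n-d$ unused lags cheaper and the first $d-1$ lags more expensive. This is profitable as soon as the former outnumber the latter.

### B. The Exact Exponent

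Let $n_0=\min(n,3d-2)$. The unique minimizer of $\Psi$ on $[0,\infty)$ is
$$\tau=\frac{\big(\sum_{\ell=1}^{n_0}(\ell-d)\big)_+}{\sum_{\ell=1}^{n_0}(\ell-d)^2}.\tag{7}$$

*Theorem 1:* In either scenario, $\hat p=1$ with probability tending to one, $\hat\eta\to1$ in probability, and
$$\hat\beta_\ell=N^{(d-\ell)\tau+o_P(1)},\qquad \ell=1,\dots,n.$$
The exponent $\tau$ is positive if and only if $n\ge2d$. It equals $1/(2d-1)$ for $n\ge3d-2$. ■

For large $n$, the weights thus stay polynomially above the noise level $1/N$ on exactly $3d-2$ lags, almost three times the true nonlinear memory.

## IV. Separation of the Linear and Nonlinear Parts

### A. Inconsistency for $n\ge2d$

A Gaussian kernel with a polynomially large weight can imitate a linear function on the range of the data at negligible cost. The linear kernel could compete only if its own weights grew too, and the likelihood prevents this.

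*Theorem 2:* In either scenario, let $n\ge2d$. Then:

(i) For every $k<d$, whatever the value of $h_k$,
$$|\hat h_k|\le N^{-(d-k)\tau/2+o_P(1)}.$$

(ii) For every $\ell\le n_0$ with $\ell\ne d$,
$$\|\hat q_\ell\|_\infty=N^{(d-\ell)\tau/2+o_P(1)}.$$

(iii) For every $k>d$, $\hat h_k\to h_k$ in probability. Moreover,
$$\frac1N\sum_{t=1}^N\big(\hat f(x^t)-F(x^t)\big)^2=O_P(L^2/N).$$ ■

By (i), $\|\hat h-h\|^2\ge\sum_{k<d}h_k^2-o_P(1)$. Since the RKHS norm dominates the sup-norm, (ii) shows that in Scenario 1 the error $\|\hat q_1-q_1\|_\sigma$ diverges polynomially. Convergence in the RKHS, on which the argument of [1] rests, therefore fails for the tuned estimator. By (iii), all this happens while the fit at the training inputs is nearly parametric.

### B. Consistency for Short Mixtures and for Bounded Weights

The next result shows that the failure is due to the tuning, and that the threshold cannot be lowered by more than one lag.

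*Theorem 3:* Consider Scenario 1.

(i) If $d\le n\le2d-2$, then $\|\hat q_\ell\|_\sigma=O_P(1)$ for all $\ell$, and $\|\hat h-h\|=O_P(m^{-3/4})$.

(ii) Let $d\le n\le n_h$ be arbitrary, and restrict the minimization of $J$ to $\beta_1\le\bar\beta$, where $\bar\beta>0$ is any constant. Then $\|\hat h-h\|=O_P(L^{1/2}m^{-3/4})=o_P(1)$. ■

## V. Examples

### A. A System Inside the Hypothesis Space

Let the input be uniform on $[-1,1]$, let $\sigma=1$, and consider
$$y_t=\sum_{k=1}^{20}2^{-k}u_{t-k}+e^{-u_{t-1}^2}+e^{-u_{t-2}^2}+e_t .$$
Both nonlinearities are sections of the kernel. With $n=2$, the whole impulse response is estimated consistently. With any $4\le n\le20$, we have $\hat h_1\to0$ although $h_1=1/2$. Tuning $\sigma$ does not help, since Scenario 2 holds with $\alpha=1$. With $\sigma=1$, the constraint $\beta_1\le\bar\beta$ restores consistency.

### B. The Case Study of [1]

In [1, Section VII-B] the separation is illustrated with a standard Gaussian input, $n=20$ and
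$$y_t=\sin(2u_{t-1})+\sin(u_{t-2})+\sum_kh_ku_{t-k}+e_t,$$
where the $h_k$ are drawn independently from $\mathcal N(0,9/k^2)$. Truncate the impulse response and the linear kernel at any $n_h\ge20$, and let the input be stationary as in Section II. Scenario 2 then holds with $d=2$ and $\alpha=1$, and $\tau=1/3$. For almost every $h$, with all hyperparameters tuned,
$$\hat\beta_1=N^{1/3+o_P(1)},\qquad |\hat h_1|\le N^{-1/6+o_P(1)},\qquad \|\hat q_1\|_\infty=N^{1/6+o_P(1)}.$$
The coefficient with the largest prior variance is lost, and the estimate of $\sin 2u$ grows without bound. These statements are asymptotic and do not conflict with the good results reported in [1] for $N=400$.

## VI. Conclusion

For the systems of Section II, the results delimit how far the separation property of [1] extends to marginal likelihood tuning.

- With a known width, the impulse response estimate is consistent for $d\le n\le2d-2$. Its first $d-1$ entries tend to zero for $n\ge2d$.
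- The second conclusion also holds with a tuned width, under the conditions of Scenario 2.
- With a known width, any fixed bound on the first weight removes the inconsistency, without knowledge of $d$.

We have not determined the behavior of $\hat h$ for $n=2d-1$, or the limit of $\hat h_d$ for $n\ge2d$. Output feedback and infinite impulse responses are also not covered.

## Appendix

### Conventions

All statements hold on an event whose probability tends to one. We write $A\lesssim A'$ for $A\le N^{o(1)}A'$, and $A\simeq A'$ if the reverse also holds. The constants $c,C>0$ and the $o(\cdot)$ and $O(\cdot)$ terms are deterministic, and uniform over the hyperparameters, degrees and functions considered. When a bound holds for each fixed $\epsilon>0$, we let $\epsilon$ tend to zero slowly. We assume $\|e\|^2\le2N$.

For a bounded input, let $X\ge1$ be a constant bound on $|u_t|$. For a Gaussian input, let $X=2\sqrt L$ and condition on all inputs lying in $[-X,X]$. This event has probability tending to one, and the inputs remain i.i.d. with a uniformly bounded density. Put $v=x/X$.

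For a function $g$ of $x$, let $[g]=(g(x^t))_{t\le N}$. The symbol $\mathbb Eg$ denotes its mean over an independent copy of $x^1$.

In Scenario 1 set $\alpha=1$ and $\gamma=0$. Define $s$, $a$, $a_0$, $C_1$ and $D$ by
$$s^2=\frac2{\sigma^2},\quad s^2X^2=L^{1-a},\quad a_0=\frac{\min(1,\alpha)}{4n},\quad C_1=\frac{20}{a_0},\quad D=\lceil C_1m\rceil.\tag{8}$$
In Scenario 1, $a\to1=\alpha$. We often use that $L^m=N$, that $L^C$ and $(\log L)^{Cm}$ are $\lesssim1$, and that $(CL/j)^j\lesssim1$ for $1\le j\le D$.

The space $\mathcal H_\sigma$ consists of the functions $g(u)=e^{-s^2u^2/2}\sum_jw_ju^j$ for which the first expression below is finite [9], [1, Theorem 2]:
$$\|g\|_\sigma^2=\sum_j\frac{j!\,w_j^2}{s^{2j}},\qquad \|g^{(j)}\|_\infty^2\le(2s^2)^jj!\,\|g\|_\sigma^2.\tag{9}$$
The inequality follows from the reproducing property, since the mixed derivative of order $(j,j)$ of the kernel equals $s^{2j}(2j-1)!!$ on the diagonal. In particular, inequality (5) also holds in Scenario 1.

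By (5), $c_{\ell j}^2X^{2j}\le C_\epsilon C^jL^{-(\alpha-\epsilon)j}(L/j)^{(\alpha+\gamma-\epsilon)j}$ for each small $\epsilon$. For $j\ge D$ this is at most $L^{-\alpha j/2}$. Hence
$$c_{\ell j}^2X^{2j}\lesssim L^{-\alpha j}\quad(j\le D),\qquad \sum_{j\ge D}|c_{\ell j}|X^j\le N^{-4}.\tag{10}$$

Functions in $\mathcal H_\sigma$ vanish at infinity. So in both scenarios $q_d$ is not affine, and we fix $j_0\ge2$ with $c_{dj_0}\ne0$.

Every $g$ in the RKHS $\mathcal H_R$ is a sum of window components $g_\ell$ and a linear function $w^Tx$. Its squared norm $\|g\|_R^2$ is the minimum of $\sum_\ell\|g_\ell\|^2/\beta_\ell+\sum_kw_k^2/\nu_k$ over such representations [10], where $\|g_\ell\|$ is the norm in the $p$-variate Gaussian RKHS. For $p=1$ the representation is unique. For every $w\in\mathbb R^N$,
$$w^T\Sigma^{-1}w=\min_{g\in\mathcal H_R}\big\{\eta^{-2}\|w-[g]\|^2+\|g\|_R^2\big\}.\tag{11}$$
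The minimizer is linear in $w$ and satisfies $w-[g]=\eta^2\Sigma^{-1}w$. For $w=y$ it is the posterior mean. Finally, we set $q_\ell=0$ for $\ell>d$, and $\beta_\ell=0$, $\hat q_\ell=0$ for $\ell>n$.

### Preliminary Lemmas

*Lemma 1:* Let $|P|$ be the Euclidean norm of the coefficients of a polynomial $P$ in $v$. For all $P,P'$ of degree at most $D$,
$$\mathbb EP^2\simeq|P|^2,\qquad \big|N^{-1}[P]^T[P']-\mathbb EPP'\big|\le N^{-1/3}(\mathbb EP^2\,\mathbb EP'^2)^{1/2}.\tag{12}$$

*Proof:* There are at most $L^{n_h}$ monomials, each bounded by one, so $\mathbb EP^2\lesssim|P|^2$. With $\delta=1/\log L$, the density of $v$ is $\gtrsim1$ on $[-\delta,\delta]^{n_h}$. Expand $P$ in the product Legendre polynomials orthonormal on this cube. Their coefficient norms are at most $(C/\delta)^{D+n_h}\lesssim1$, which gives $|P|^2\lesssim\mathbb EP^2$.

The empirical mean of a product of two monomials has variance at most $2n_h/N$. By Chebyshev's inequality, all these means lie within $N^{-2/5}$ of their expectations. Together with the first claim, this proves the second. ■

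*Lemma 2:* Let $a\ge a_0$ and $j\le D$. For every $g\in\mathcal H_\sigma$,
$$\big(X^j\|g^{(j)}\|_\infty/j!\big)^2\lesssim L^{-aj}\|g\|_\sigma^2.\tag{13}$$
There is also $\psi_j\in\mathcal H_\sigma$ such that $\|\psi_j\|_\sigma^2\le(L+1)3^jL^{aj}\lesssim L^{aj}$ and $\sup_{|u|\le X}|\psi_j(u)-(u/X)^j|$ is smaller than every fixed power of $1/N$.

*Proof:* By (9), the left side of (13) is at most $L^{-aj}(2L)^j\|g\|_\sigma^2/j!$. For the second claim we truncate the series used to prove [1, Theorem 3]:
$$\psi_j(u)=(u/X)^je^{-s^2u^2/2}\sum_{0\le i\le L}\frac{(s^2u^2/2)^i}{i!}.$$
By (9),
$$\|\psi_j\|_\sigma^2=(sX)^{-2j}\sum_{i\le L}\frac{(j+2i)!}{4^i\,i!^2}\le(sX)^{-2j}(L+1)(3L)^j.$$
The error is at most the probability that a Poisson variable of mean $L^{1-a_0}/2$ exceeds $L$. This is at most $(eL^{-a_0}/2)^L$. ■

By (10) and Lemma 2, whenever $a\to\alpha$ the functions $\tilde q_\ell=\sum_{j<D}c_{\ell j}X^j\psi_j$ satisfy
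$$\|\tilde q_\ell\|_\sigma\lesssim1,\qquad \sup_{|u|\le X}|\tilde q_\ell(u)-q_\ell(u)|\le N^{-3}.\tag{14}$$

Let $\kappa_1\ge\dots\ge\kappa_N$ be the eigenvalues of $\Sigma$, and define
$$B=\sum_{i=1}^N\log\frac{(1+\kappa_i)^2}{4\kappa_i}+[F]^T(I+\Sigma)^{-1}[F].\tag{15}$$
The $i$-th summand is at least $(|\log\kappa_i|-\log4)_+$. The next lemma combines Hellinger affinity with a covering argument, a classical method for likelihood ratios; see [11].

*Lemma 3:* Simultaneously for all $\theta$, $\ J-\|e\|^2\ge B-C\log(N+B)$.

*Proof:* Condition on the input. The Hellinger affinity of $\mathcal N([F],I)$ and $\mathcal N(0,\Sigma)$ is $e^{-B/4}$. For fixed $\theta$, Markov's inequality therefore gives
$$\Pr\big(J-\|e\|^2\le B-z\big)\le e^{-z/4}.\tag{16}$$

For an integer $T\ge N$, let $\mathcal S_T$ be the set of matrices (3) with $B\le T-2$. They satisfy $e^{-T}I\preceq\Sigma\preceq e^TI$. Put $\epsilon=T^{-2}$ and $\delta=e^{-2T}$. Call two matrices *close* if each is at most $e^{O(\epsilon)}$ times the other. We claim that $\mathcal S_T$ splits into at most $T^C$ classes of close matrices. It suffices to treat one value of $p$.

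Each summand $\eta^2I$, $\beta_\ell G_\ell$, $\nu_k[x_k][x_k]^T$ has trace at most $Ne^T$. For each of them, record either that the trace is below $\epsilon e^{-T}$ or the integer part of $\epsilon^{-1}\log(\text{trace})$. This gives $O(T^3)$ possibilities per summand.

Next we classify the width. We may assume that distinct input samples differ by at least $N^{-3}$. For $s\ge e^{2T}$, each $G_\ell$ is then within $\epsilon\delta$ of $I$ in operator norm. For $s\le e^{-2T}$, it is within $\epsilon\delta$ of the all-ones matrix.

In the remaining range, note that $s^pG_\ell$ increases with $s$ in the order $\preceq$, because its spectral density $(2\pi)^{-p/2}e^{-\|\omega\|^2/(2s^2)}$ does. Thus
$$\log s+\sum_\ell\log\det\big(s^p(G_\ell+\delta I)\big)$$
is a sum of continuous increasing functions, with total variation $O(NT)$. Cut the range into $O(T^4)$ intervals on which it varies by at most $\epsilon$. If $0\prec A\preceq A'$ and $\det A'\le e^\epsilon\det A$, then $A'\preceq e^\epsilon A$. So the matrices $G_\ell+\delta I$ are close on each interval, and also on each of the two extreme ranges.

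Since $\beta_\ell\delta\le e^{-T}$, two members of $\mathcal S_T$ with the same records and the same width class satisfy
$$\Sigma'\preceq e^{O(\epsilon)}\Sigma+O(\epsilon)e^{-T}I\preceq e^{O(\epsilon)}\Sigma.$$
This proves the claim.

Choose one representative per class and apply (16) with $z=4(C+2)\log T$. The total failure probability is at most $\sum_{T\ge N}T^{-2}\to0$.

Now take any $\theta$ and set $T=N+\lceil B\rceil+2$. We may assume $J-\|e\|^2\le B$, so that $y^T\Sigma^{-1}y=O(T^2)$. Passing to the representative then changes both $J$ and $B$ by $O(1)$, and the lemma follows. ■

*Lemma 4:* Suppose $\Sigma\succeq\sum_\ell\beta_\ell G_\ell$, where the $\beta_\ell\ge0$ are arbitrary and the $G_\ell$ have a width with $a\ge a_0$. Let $\mathcal M$ be a set of distinct monomials of degree at most $D$, each assigned to a window that contains its variables. Give a monomial of degree $j$ in window $\ell$ the weight $\mu=N\beta_\ell L^{-aj}$. Then
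$$B\ge\sum_{\mathcal M}(\log\mu)_+-o(L)\,\#\mathcal M .$$

*Proof:* Order the positive weights as $\mu_1\ge\mu_2\ge\cdots$. Approximate each monomial by a product of functions $\psi_j$, one for each variable of its window. A combination $g$ of the first $i$ approximants, with coefficient vector $w$, has squared norm $\lesssim N\|w\|^2/\mu_i$ in the RKHS of the mixture. Lemma 1 gives $\|[g]\|^2\gtrsim N\|w\|^2$. The eigenvalues of $\sum_\ell\beta_\ell G_\ell$ are the squared singular values of $g\mapsto[g]$, so the min-max principle gives $\kappa_i\gtrsim\mu_i$. ■

Call $\theta$ *regular* if $a\ge a_0$ and $\beta_1\le N^{aC_1-8}$. Let $\Pi$ be the orthogonal projector onto the span of the vectors $[v_k^j]$, with $k\le n_h$ and $0\le j<D$. It has rank $O(m)$ and depends only on the input, so $\|\Pi e\|^2=O(m)$. Write $Q=[F]^T\Sigma^{-1}[F]$.

*Lemma 5:* Let $\theta$ be regular.

(a) On $[-X,X]^{n_h}$, every $g\in\mathcal H_R$ and each of its components differ from their Taylor polynomials of degree $<D$ by at most $N^{-3}\|g\|_R$. Every Taylor coefficient $b$ of $F-g$ in the variable $v$, of degree $<D$, satisfies
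$$b^2\lesssim N^{-1}\big(1+\|[F-g]\|^2+\|g\|_R^2\big).\tag{17}$$
The same holds with $F$ replaced by a linear function.

(b) If $p=1$, then
$$\beta_\ell G_\ell\preceq N^{o(1)}\sum_{j<D}\beta_\ell L^{-aj}[v_\ell^j][v_\ell^j]^T+N^{-6}I.\tag{18}$$

(c) If also $\eta^2\in[1/2,2]$, and $f_\theta$ is the posterior mean, then
$$\big|J-\log\det\Sigma-\eta^{-2}\|e\|^2-Q\big|\le Q/2+Cm,\tag{19}$$
$$\|[f_\theta-F]\|^2+\|f_\theta\|_R^2\le C(Q+m).\tag{20}$$

*Proof:* A window component restricted to a line, parametrized by arc length, belongs to $\mathcal H_\sigma$ with no larger norm. By (13), its Taylor remainder is $\lesssim(\beta_1p^DL^{-aD})^{1/2}\|g\|_R\lesssim N^{-4}\|g\|_R$. Inequality (17) now follows from (10) and Lemma 1.

For (b), use $w^TG_\ell w=\sup_{\|g\|_\sigma\le1}(w^T[g(x_\ell)])^2$. Expand $g$ to order $D$, and apply (13) and the Cauchy–Schwarz inequality.

For (c), part (a) and (10) give $\|(I-\Pi)[g]\|\le N^{-2}\|g\|_R$ and $\|(I-\Pi)[F]\|\le N^{-2}$. Let $g_F$ and $g_e$ be the minimizers in (11) for $w=[F]$ and $w=e$. Then
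$$\eta^{-2}\|e\|^2-e^T\Sigma^{-1}e=\max_g\big\{\eta^{-2}(2e^T[g]-\|[g]\|^2)-\|g\|_R^2\big\}\le2\|\Pi e\|^2+o(1).$$
The maximum equals $\eta^{-2}\|[g_e]\|^2+\|g_e\|_R^2$. Since $f_\theta=g_F+g_e$, this proves (20). Moreover,
$$|e^T\Sigma^{-1}[F]|=\eta^{-2}|e^T[F-g_F]|\le C\sqrt{m(Q+1)}.$$
Expanding $y^T\Sigma^{-1}y$ gives (19). ■

### Proof of Theorem 1

The function $\Psi$ is differentiable, strictly convex and coercive on $[0,\infty)$, because $d\ge2$. Consider the identity
$$\sum_{\ell=1}^r(\ell-d)(r-\ell)=r(r-1)(r-3d+1)/6.$$
With $r=n_0$ it gives $(n_0-d)\tau<1$. With $r=3d-1$ it gives $\tau=1/(2d-1)$ when $n_0=3d-2$. So the positive terms of $\Psi(\tau)$ are exactly those with $\ell\le n_0$, and (7) is the optimality condition. Its numerator is positive exactly when $n\ge2d$.

Write $\xi_\ell=1+(\log\beta_\ell)/L$.

*Step 1: an upper bound.* Take $p=\eta=1$, $\Lambda=I$ and $\beta_\ell=N^{\epsilon+(d-\ell)\tau}$. In Scenario 2 take also $a=\alpha$. This point is regular, since $(1+(d-1)\tau)^2\le\Psi(\tau)\le\Psi(0)=n$.

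Inserting $h^Tx+\sum_{\ell\le d}\tilde q_\ell(x_\ell)$ in (11) gives $Q=O(1)$. By (18) and the subadditivity of $A\mapsto\log\det(I+A)$ on positive semidefinite matrices,
$$\log\det\Sigma\le L\sum_{\ell\le n}\sum_{j<D}(\xi_\ell-aj/m)_++o(Lm)\le\Big(\frac{\Psi(\tau)}{2\alpha}+C\epsilon\Big)Lm.$$
By (19) and Lemma 3, at $\hat\theta$ we have
$$B\le(1+o(1))\frac{\Psi(\tau)}{2\alpha}Lm\le\frac n\alpha Lm.\tag{21}$$
For the rest of this proof, all quantities are evaluated at $\hat\theta$. Note that $\eta^2\le8$, since otherwise $B\ge N\log2$.

*Step 2: $\hat\theta$ is regular.* Let $w$ be the least squares residual of $[F]$ on the columns of $U$. Since $c_{dj_0}\ne0$, (10) and Lemma 1 give $\|w\|^2\gtrsim N$. They also give $\|[F]\|_\infty\lesssim1$ and regression coefficients $\lesssim1$, so $\|w\|_\infty\lesssim1$.

Let $S$ be the sum of all entries of all the $G_\ell$. Since $U^Tw=0$, the Cauchy–Schwarz inequality yields
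$$\|w\|^4=(w^T[F])^2\le B\,w^T(I+\Sigma)w\lesssim N+\beta_1S.$$
Hence $\beta_1S\gtrsim N^2$.

For fixed $s$ and $p$, the expectation of $S$ is at most $C(N+N^2s^{-p})$, because disjoint windows are independent with bounded densities. Apply Markov's inequality at the dyadic values $1\le s\le2N$. As $S$ decreases in $s$ and is at most $nN^2$, we obtain $S\lesssim N+N^2s^{-p}$ for all $s$ and $p$.

Suppose $a<a_0$. Then $s>s_0$, where $s_0\simeq1$ corresponds to $a_0$. There are two cases.

- If $s^p>N$, then $S\lesssim N$ and $\beta_1\gtrsim N$. Since $\operatorname{tr}G_1=N$ and $\operatorname{tr}G_1^2\le S$, at least $N^2/(4S)\gtrsim N$ eigenvalues of $G_1$ exceed $1/2$. Thus $B\gtrsim N$.
- If $s^p\le N$, then $\beta'=\beta_1(s_0/s)^p\gtrsim1$. The monotonicity of $s^pG_1$ gives $\Sigma\succeq\beta'G_1(s_0)$. Lemma 4, with the monomials $v_1^j$, gives $B\ge(1/(2a_0)-o(1))Lm$.

Both cases contradict (21), so $a\ge a_0$.

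If $\beta_1>N^{aC_1-8}$, all monomials $v_1^j$ with $j\le C_1m/2$ have weight at least $N$. Lemma 4 gives $B\ge(C_1/2-o(1))Lm$, which again contradicts (21).

*Step 3: the constraint imposed by $q_d$.* Apply (11) with $\eta^2$ replaced by $1+\eta^2$. This gives $g\in\mathcal H_R$ with $\|[F-g]\|^2+\|g\|_R^2\le9B\lesssim1$.

Let $\ell_*=d$ if $p=1$, and $\ell_*=1$ otherwise. For $2\le j<D$, restriction to the $d$-th axis and (13) show that the squared coefficient of $v_d^j$ in $g$ is $\lesssim\beta_{\ell_*}L^{-aj}$. By (17),
$$c_{dj}^2X^{2j}\lesssim N^{-1}+\beta_{\ell_*}L^{-aj}.$$

The choice $j=j_0$ gives $\xi_{\ell_*}\ge1-o(1)$. In Scenario 2, choose also $j=(1-\epsilon+o(1))m/\alpha$ from the sequence along which (5) is an equality. The left side is then $\simeq N^{-1+\epsilon}$, so $\xi_{\ell_*}\ge aj/m$. In Scenario 1 we have $a\to\alpha$. In both scenarios, therefore,
$$\xi_{\ell_*}\ge(1-o(1))\max(1,a/\alpha).\tag{22}$$

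If $p\ge2$, the first window contains at least $cm^2$ monomials of degree at most $m/(2\alpha)$. By (22), their weights are $\gtrsim N^{1/2}$. Lemma 4 then contradicts (21), so $p=1$.

By (18), all but $O(m)$ eigenvalues of $\Sigma$ lie in $[\eta^2,\eta^2+nN^{-6}]$. Since $B=o(N)$, we get $\eta\to1$. Thus $I+\Sigma\preceq3\Sigma$, and (20) gives
$$Q\le3B\le L^2,\qquad \|[\hat f-F]\|^2+\|\hat f\|_R^2\le L^2.\tag{23}$$

*Step 4: the exponents.* Put $z=\lambda_2/(L\xi_d)$, so that $\xi_\ell=\xi_d(1+(d-\ell)z)$. Regularity gives $\xi_\ell\le aC_1$, and hence
$$\sum_{j=1}^D(\xi_\ell-aj/m)_+\ge\frac{m(\xi_\ell)_+^2}{2a}-aC_1.$$
Apply Lemma 4 to the monomials $v_\ell^j$ with $\ell\le n$ and $1\le j\le D$. By (22) the error terms are of lower order, so
$$B\ge(1-o(1))\,\frac{\xi_d^2\,\Psi(z)}{2a}\,Lm.$$
Comparison with (21) gives
$$\xi_d\cdot\frac{\alpha\xi_d}{a}\cdot\frac{\Psi(z)}{\Psi(\tau)}\le1+o(1).$$
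Each factor is at least $1-o(1)$, so each tends to one. Therefore $\xi_d\to1$, $a\to\alpha$ and $z\to\tau$. ■

### Proof of Theorem 2

Hyperparameters are again evaluated at $\hat\theta$. Define
$$\Delta_k(u)=\hat q_k(u)-q_k(u)+(\hat h_k-h_k)u,$$
and let $P_k$ be the Taylor polynomial of $\Delta_k(Xv_k)$ of degree $<D$. By (10), (23) and Lemma 5(a), the two differ by at most $N^{-2}$ for $|v_k|\le1$. Moreover,
$$\|\hat q_k\|_\sigma\le L\beta_k^{1/2},\qquad X^j|\Delta_k^{(j)}(0)|/j!\lesssim N^{-1/2}\quad(1\le j<D).\tag{24}$$
We have $\eta^2\zeta=e-[\hat f-F]$, so $\|\zeta\|\le N$. By (4), for $k\le n$ and $g\in\mathcal H_\sigma$,
$$|[g(x_k)]^T\zeta|=|\langle g,\hat q_k\rangle_\sigma|/\beta_k\le L\beta_k^{-1/2}\|g\|_\sigma.\tag{25}$$

*Part (iii).* By (13) and (24), $|\hat q_k'(0)|\lesssim\beta_k^{1/2}$. The case $j=1$ of (24) then gives $\hat h_k\to h_k$ for $k>d$, and also $|\hat h_d|\lesssim1$. The bound on the fit is (23).

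*Part (i).* Since $\hat h_{n_h}\to h_{n_h}\ne0$, (23) gives $\nu_{n_h}\ge cL^{-2}$. The main task is to bound the $\nu_k$ from above. We compare $\hat\theta$ with the point $\theta'$ obtained by replacing $\Lambda$ with $N^\epsilon I$. Primes will refer to $\theta'$.

Let $b=\mathbb E\sum_{k\ge d}P_k$. By (10), (24) and the bounds on $\hat h_k$ just obtained, $|b|\lesssim1$. Define
$$g(x)=\sum_{k<d}\big(\tilde q_k(x_k)+h_kx_k\big)+\sum_{k\ge d}\big(\hat q_k(x_k)+\hat h_kx_k\big)-b\,\psi_0(x_1).$$
The linear coefficients of $g$ are $\lesssim1$, and $\beta_k\ge N^{\tau/2}$ for $k<d$. So (14) gives $\|g\|_{R'}^2\le\|\hat f\|_R^2+o(1)$.

Put $P_-=\sum_{k<d}P_k+b$ and $P_+=\sum_{k\ge d}P_k-b$. Up to vectors of norm $O(N^{-3/2})$,
$$[\hat f-F]=[P_-]+[P_+],\qquad [g-F]=[P_+].$$
The two polynomials depend on disjoint variables and $P_+$ is centered, so $\mathbb EP_-P_+=0$. Lemma 1 and (23) give $N(\mathbb EP_-^2+\mathbb EP_+^2)=O(L^2)$, and then $[P_-]^T[P_+]=o(1)$. Consequently,
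$$\|y-[g]\|^2-\|y-[\hat f]\|^2=2e^T[P_-]-\|[P_-]\|^2+o(1)\le\|\Pi e\|^2+o(1).$$
By (11), $y^T\Sigma'^{-1}y\le y^T\Sigma^{-1}y+O(m)$.

Let $M=U^T(\Sigma-U\Lambda U^T)^{-1}U$. Since $J(\hat\theta)\le J(\theta')+1$ and $m=o(L)$, the matrix determinant lemma gives
$$\det(I+\Lambda M)\lesssim\det(I+N^\epsilon M).\tag{26}$$

We estimate $M$ by applying (11) to the kernel without its linear term. The trial function $X\psi_1(x_k)$ gives $M_{kk}\lesssim1$ for $k\le d$. If $w$ is a unit vector supported on $k>d$, apply (13) and (17) to the linear Taylor coefficients of $w^Tx$ minus the minimizer. This gives
$$\max_kw_k^2\lesssim(N^{-1}+\beta_{d+1})(1+w^TMw).$$
As $\beta_{d+1}\le N^{-\tau/2}$, the block $M_+$ of $M$ indexed by $k>d$ satisfies $M_+\succeq I$.

The left side of (26) is at least $\det M_+\prod_{k>d}\nu_k$. By Fischer's determinant inequality, the right side is at most
$$\det(I+N^\epsilon M_+)\prod_{k\le d}(1+N^\epsilon M_{kk})\lesssim N^{n_h\epsilon}\det M_+.$$
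Hence $\prod_{k>d}\nu_k\lesssim1$.

This product has at least two factors, $\nu_k=\nu_{n_h}e^{(n_h-k)\rho_2}$, and $\nu_{n_h}\gtrsim1$. It follows that $\nu_{n_h}\lesssim1$ and $e^{\rho_2}\lesssim1$, so $\nu_k\lesssim1$ for all $k$. Finally, (25) with $g=X\psi_1$ gives, for $k<d$,
$$|\hat h_k|=\nu_k|[x_k]^T\zeta|\lesssim\beta_k^{-1/2}.$$
Part (i) now follows from Theorem 1.

*Part (ii).* The upper bound follows from (24). For the lower bound, we show that $\hat q_\ell$ fits the noise along a polynomial of high degree.

Let $\xi=1+(d-\ell)\tau>0$. Fix $0<\epsilon<\min(\xi,\tau)$ and set $j=\lfloor(\xi-\epsilon)m/\alpha\rfloor<D$. Let $\phi(v_\ell)$ be the orthonormal polynomial of degree $j$ for the law of $v_\ell$. By Lemma 1, $|\phi|\lesssim1$. Replacing its monomials by the $\psi_i$ and using (25), we get
$$|[\phi]^T\zeta|\lesssim L^{aj/2}\beta_\ell^{-1/2}\lesssim N^{(1-\epsilon)/2}.$$

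Given the input, $[\phi]^Te$ is Gaussian with variance $(1+o(1))N$. Hence $|[\phi]^Te|\ge\sqrt N/L$. Since $\eta^2\zeta=e-[\hat f-F]$, the polynomial $P=\sum_kP_k$ satisfies $|[\phi]^T[P]|\gtrsim\sqrt N$.

By (12) and (23), $[\phi]^T[P]$ differs from $N\mathbb E\phi P=N\mathbb E\phi P_\ell$ by $\lesssim N^{1/6}$. Thus $|\mathbb E\phi\Delta_\ell|\gtrsim N^{-1/2}$.

The polynomial $\phi$ is orthogonal to all lower degrees. For $\ell<d$, (10) gives $|\mathbb E\phi q_\ell|\lesssim N^{-(\xi-\epsilon)/2}+N^{-4}$, which is negligible because $\xi-\epsilon>1$. For $\ell>d$, we have $q_\ell=0$. Taylor's theorem now yields
$$X^j\|\hat q_\ell^{(j)}\|_\infty/j!\ge|\mathbb E\phi\hat q_\ell|\gtrsim N^{-1/2}.\tag{27}$$

Kolmogorov's inequality [12] states that, for a function on $\mathbb R$ that is bounded together with its $r$-th derivative,
$$\|g^{(j)}\|_\infty\le\tfrac\pi2\|g\|_\infty^{1-j/r}\|g^{(r)}\|_\infty^{j/r},\qquad 0<j<r.$$
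Apply it with $r=\lceil L\rceil$ to $g=\hat q_\ell/(L\beta_\ell^{1/2})$, which has $\|g\|_\sigma\le1$. By (9), $\|g^{(r)}\|_\infty\le(2s^2r)^{r/2}$. Together with (27), this gives
$$N^{-\xi/2}\lesssim\|g\|_\infty^{1-j/r}\,\frac{(2s^2X^2r)^{j/2}}{j!}\lesssim\|g\|_\infty^{1-j/r}N^{-(\xi-\epsilon)/2}.$$
Since $j/r\to0$, we obtain $\|g\|_\infty\ge N^{-\epsilon}$. As $\epsilon$ is arbitrary, $\|\hat q_\ell\|_\infty\gtrsim\beta_\ell^{1/2}$. ■

### Proof of Theorem 3

*Step 1: localization.* In case (i), Theorem 1 gives $\hat\beta_\ell\simeq1$ for all $\ell\le n$.

In case (ii), repeat Step 1 of the proof of Theorem 1 at the admissible point $p=\eta=1$, $\beta_\ell=1/m$, $\Lambda=I$. There $Q\le\|F\|_R^2=O(m)$, and we obtain $B\le nLm$ at $\hat\theta$. This is all that Steps 2 and 3 of that proof require. Thus $\hat\beta_d\gtrsim1$. Since $\hat\beta_1\le\bar\beta$ and $d\ge2$, again $\hat\beta_\ell\simeq1$ for all $\ell\le n$.

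In both cases $\hat p=1$, $\hat\eta\to1$, and (23) and (24) hold. Let $\hat Q$ be the value of $Q$ at $\hat\theta$. By (17), the coefficient of $x_d^{j_0}$ in the minimizer of (11) for $w=[F]$ tends to $c_{dj_0}$. By (9), the $d$-th component of that minimizer has $\mathcal H_\sigma$-norm bounded away from zero. Hence
$$\hat Q\ge c/\hat\beta_d.\tag{28}$$

*Step 2: derivatives of the determinant.* We claim that, for $p=1$, $\eta^2\in[1/2,2]$, weights $\beta_1,\dots,\beta_n\simeq1$ and any $\Lambda$,
$$\frac{\partial\log\det\Sigma}{\partial\log\beta_\ell}=\operatorname{tr}(\Sigma^{-1}\beta_\ell G_\ell)=(1+o(1))m.\tag{29}$$
The eigenvalues of $\Sigma^{-1}\beta_\ell G_\ell$ lie in $[0,1]$. By (18), all but $(1+\epsilon)m+1$ of them are $\lesssim N^{-\epsilon}$, and all but $D$ are at most $2N^{-6}$. This proves the upper bound.

For the lower bound, consider the vectors $w$ in the range of $\Pi$ that are orthogonal to all its generating monomials except the $[v_\ell^j]$ with $2\le j\le(1-\epsilon)m$. By Lemma 1, they form a space of dimension $(1-\epsilon)m-O(1)$. For such $w$ we have $U^Tw=0$, so (18) gives
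$$w^T(\Sigma-\beta_\ell G_\ell)w\le3\|w\|^2.$$
Lemma 1 also gives $(w^T[v_\ell^j])^2\gtrsim N\|w\|^2$ for one of the excepted $j$. Therefore
$$w^T\beta_\ell G_\ell w\ge\beta_\ell\frac{(w^T[\psi_j(x_\ell)])^2}{\|\psi_j\|_\sigma^2}\gtrsim N^\epsilon\|w\|^2.$$
So at least $(1-\epsilon)m-O(1)$ eigenvalues are $1-o(1)$, and (29) follows.

*Step 3: bounds on the nonlinear components.* Compare $\hat\theta$ with the point $\theta'$ having the same $\eta$, with $\beta_\ell'=1/m$ and $\Lambda'=I$. Let $M'$ be the matrix $M$ of the preceding proof, evaluated at $\theta'$. Then
$$\log\det(I+\hat\Lambda M')\ge\log\det(I+M')-O(\log L).\tag{30}$$
Indeed, if $n_h=n$, the trial function $X\psi_1(x_k)$ gives $M'_{kk}=O(L^3)$ for all $k$. If $n_h>n$, then (24) gives $\hat h_{n_h}\to h_{n_h}\ne0$, and (23) gives $\hat\Lambda\succeq cL^{-2}I$.

Put $b_\ell=\log(m\hat\beta_\ell)$. Integrate (29) along the segment from $\log\beta'$ to $\log\hat\beta$, keeping $\hat\Lambda$ fixed. Then use (30), apply (19) at both points, and recall that $Q=O(m)$ at $\theta'$. The inequality $J(\hat\theta)\le J(\theta')+1$ becomes
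$$\sum_{\ell=1}^nb_\ell-o(1)\sum_{\ell=1}^n|b_\ell|+\frac{\hat Q}{2m}\le C.\tag{31}$$

In case (i),
$$\sum_\ell b_\ell=nb_d+\frac{n(2d-n-1)}2\hat\lambda_2\ge nb_d+\hat\lambda_2,\qquad \sum_\ell|b_\ell|\le n|b_d|+n^2\hat\lambda_2.$$
Also $\hat Q/m\ge ce^{-b_d}$ by (28). So (31) forces $b_d=O(1)$, $\hat\lambda_2=O(1)$ and $\hat Q=O(m)$. By (20), $\|\hat q_k\|_\sigma^2\le\hat\beta_k\|\hat f\|_R^2=O(1)$.

In case (ii), (23) and (28) give $cL^{-2}\le\hat\beta_d\le\hat\beta_1\le\bar\beta$. Hence $|b_\ell|=O(\log L)$ for all $\ell$, and (31) gives $\hat Q=O(L)$. By (20), $\|\hat q_k\|_\sigma^2=O(L)$.

*Step 4: the linear coefficients.* Write $r=\hat q_k-q_k=\sum_jr_ju^j$. By (24),
$$r_1=h_k-\hat h_k+O(N^{-1/3}),\qquad r_j=O(N^{-1/3})\quad(2\le j\le m).$$
For $2i+1\le m/2$, the coefficient of $u^{2i+1}$ in $e^{s^2u^2/2}r(u)$ is therefore $r_1(s^2/2)^i/i!+O(N^{-1/3})$. In this range $(2i+1)!\,s^{-4i-2}\lesssim N^{1/2}$. So (9) gives
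$$\|r\|_\sigma^2\ge\frac{r_1^2}{2s^2}\sum_{2i+1\le m/2}\frac{(2i+1)!}{4^i\,i!^2}-o(1)\ge c\,m^{3/2}r_1^2-o(1),$$
where we used that the $i$-th summand is at least $\sqrt i$. Hence
$$(\hat h_k-h_k)^2\le C\big(1+\|\hat q_k\|_\sigma^2\big)m^{-3/2}.$$
Both claims now follow from Step 3. ■
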